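# The Information Required to Learn a Shared Neural Representation of Any Width

Claude

*Autonomous unpublished manuscript*

**Abstract.** The information a Bayesian learner needs in order to learn $n$ tasks with a common representation is governed by the local dimension of its prior. For a neural network this dimension is the number of weights only if every hidden unit is needed. With spare units it is twice the *learning coefficient* of a singular model, for which exact values have been published only for networks with one input or very few hidden units. Here it is determined for one-hidden-layer tanh networks of every width, and for every true network, provided the input dimension is at least $50n$. Up to an explicit critical width, each spare unit costs exactly one dimension per task and its input weights cost nothing. Beyond that width the cost follows an explicit concave formula.

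## 1 Introduction

In Baxter's model of bias learning [6], a learner receives $m$ examples of each of $n$ related tasks. Its cumulative loss per task grows like
$$\frac{\log m}{2n}\,\dim ,$$
where $\dim$ is the local metric dimension of its prior at the true tasks. The principal example is a network with $N$ inputs, a layer of $H$ hidden units common to all tasks, and one linear output per task. For this network [6] obtains
$$\dim=nH+NH. \tag{1}$$
The first term is paid task by task. The second is the price of the representation, and is shared.

Equation (1) presumes that the tasks use all $H$ units. A learner who does not know the representation will seldom know its size either, and so must allow more units than the number $r$ required. The weights that realise the true tasks then form a singular variety, and (1) fails. The correct dimension is twice Watanabe's learning coefficient [18, 19]. Calculating it for this network is one of the original problems of singular learning theory. It has been solved for $N=1$ [1, 4] and for a very small number of hidden units [3]. For general architectures the published results are upper bounds [2, 16].

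In this paper the dimension is calculated for all $H$ and all true networks, under the single condition $N\ge 50n$. High-dimensional inputs, such as images, are the case that motivated [6]. The condition also covers every single-output network with at least fifty inputs. There is an explicit critical number $h^*$ such that
$$\dim=nH+Nr\quad\text{if and only if}\quad H-r\le h^*, \tag{2}$$
and an exact formula holds beyond $h^*$ as well.

The work lies in the lower bound. The hidden weight vectors may be close to an algebraic variety of any degree, at several scales at once. This makes the units nearly dependent and leaves more room for the output weights. The first units can be placed on such a variety at no cost, since they serve to choose it. When $H-r$ is near $h^*$, almost all the units can be used up in this way, so they cannot be treated as an error term. The proof keeps track of how many units have been seen when each degeneracy first becomes visible.

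Section 2 describes the model and earlier work. Section 3 states the formula and its consequence for the learner's loss. Section 4 derives the formula from a bound on log canonical thresholds, which is proved in section 6.

### 1.1 Notation

The number of monomials of degree $d$ in $i$ variables is $K(i,d)=\binom{i+d-1}{d}$, and $K_d=K(N,d)$. The total exponent of any one variable in these $K_d$ monomials is
$$\delta_d=\frac{dK_d}{N}=K(N+1,d-1)=\sum_{c<d}K_c .$$

The *exponent* of a real analytic map $F$ at a zero is the number $\lambda$ such that $\{|F|\le\varepsilon\}$ has volume $\varepsilon^{\lambda+o(1)}$ in small neighbourhoods of that zero. Over $\mathbb C$ the volume is $\varepsilon^{2\,\mathrm{lct}+o(1)}$, where lct is the *log canonical threshold* of the ideal generated by $F$. Both quantities add when maps in disjoint sets of variables are combined. Three standard facts will be used [10, 17].

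* For a real map, the exponent is at least the lct.
* The lct is lower semicontinuous in analytic families. In particular, for a homogeneous ideal it is smallest at the origin.
* The lct of $I$ at a point is the least log discrepancy of a divisorial valuation $v$ whose centre contains the point and for which $v(I)\ge1$. Here a divisorial valuation is a positive multiple of the order of vanishing along a prime divisor on a birational model.

## 2 The Basic Model

The network computes
$$f_\theta(x)=\sum_{k=1}^H a_k\tanh(b_k\cdot x),\qquad a_k\in\mathbb R^n,\quad b_k\in\mathbb R^N .$$
The $b_k$ form the shared representation, and the $i$th coordinates of the $a_k$ are the output weights of task $i$. An example of task $i$ is an input $x$ together with the $i$th coordinate of $f_\theta(x)$ plus standard Gaussian noise. The inputs have a compactly supported density. The learner's prior on $\theta=(a,b)$ has a smooth positive density on a cube centred at the origin. Uniform output weights under a uniform hyper-prior on the $b_k$, as in [6], are one example.

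The true tasks are
$$f_*(x)=\sum_{k=1}^r a_k^*\tanh(b_k^*\cdot x),\qquad 0\le r\le H,$$
with weights in the interior of the cube. This representation is irreducible: $a_k^*\ne0$, $b_k^*\neq0$, and $b_k^*\ne\pm b_l^*$ for $k\ne l$. The number of spare units is $h=H-r$.

The Hellinger distance between the distributions of one example of each task is comparable to the $L^2$ distance between the networks. So the local metric dimension of [6] is
$$\dim=\lim_{\varepsilon\to0}\frac{\log \Pr\{\theta:\|f_\theta-f_*\|\le\varepsilon\}}{\log\varepsilon}.$$
All that will be used about $\tanh$ is that it is odd and real analytic, with no vanishing Taylor coefficient of odd order. The results therefore also hold for the arctangent and the error function.

### 2.1 Relationship to existing results and techniques

The reduction of this problem to ideals of moments, called *Vandermonde matrix type singularities*, is due to Aoyagi and Watanabe [1, 4]. They also solved the case of linear hidden units [5]. Upper bounds follow by making the spare output weights small, or by shrinking the spare hidden weights equally in all directions [2, 16]. Theorem 1 shows that these bounds are exact outside certain intervals of widths, and that inside those intervals they are not.

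Thresholds of multivariate Vandermonde determinants also arise in Berman's work on Gibbs stability [7]. The one-dimensional case is treated in [12].

Several ingredients of the proof are familiar. The passage to a random function in lemma 7 is close in spirit to Berry's competition between singularities [8]. Factoring a determinant by Newton interpolation is the basis of Zaharjuta's theory of transfinite diameter [20]. Bounds in terms of jets are standard for the basis-type divisors of [13]. Projection from a point of the configuration goes back to Castelnuovo, and the averaging over coordinates in section 6.6 is the argument behind Han's inequality [14]. The main additions are the scheduling arguments of lemma 10 and section 6.6, which make these estimates sharp enough at every width.

## 3 Learning Multiple Tasks with Spare Units

Assume from now on that $N\ge50n$. Let $D$ be the least odd integer greater than $N/n$, so that $D\ge51$.

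**Definition 1.** For a set $\mathcal D$ of degrees, put
$$k_d=\sum_{c\in\mathcal D,\,c\le d}K_c,\qquad \gamma_d=\sum_{c\in\mathcal D,\,c\le d}\delta_c,\qquad B_d=\sum_{c\in\mathcal D,\,c\le d}(d-c)K_c=dk_d-N\gamma_d ,$$
and
$$\psi(x)=\min_{d\ge D,\ d\text{ odd}}\frac{x+nB_d/N}{d},\qquad P(h)=\sum_{i=1}^N\psi(h+N+1-2i),$$
$$\ell(h)=\min\{nh,\,P(h)\},\qquad h^*=\frac{nB_D}{nD-N}.$$
Unless another set is named, $\mathcal D$ is $\mathcal O=\{1,3,5,\dots\}$.

The function $\psi$ is concave and increasing. Its corners are at $x=n\gamma_d$, where it takes the value $nk_d/N$ and its slope drops from $1/d$ to $1/(d+2)$. Lemma 11 shows that $h^*<n\gamma_D-N$. Hence $\ell$ is concave and piecewise linear, and $\ell(h)=nh$ exactly for $0\le h\le h^*$. Its corners are $h^*$ and the integers
$$n\gamma_d+2u-N-1,\qquad d\ge D\text{ odd},\quad 1\le u\le N. \tag{3}$$

**Theorem 1.** *If $N\ge50n$ then, for every width $H$ and every true network,*
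$$\dim=r(n+N)+\ell(H-r).$$

**Proof.** See section 4. ∎

**Theorem 2.** *Under the same condition, the expected cumulative relative entropy loss per task of the Bayesian learner, after $m$ examples of each task, is*
$$\frac{\log m}{2}\left(r+\frac{Nr+\ell(H-r)}{n}\right)+O(\log\log m).$$

**Proof.** Regard one example of each task as a single observation. The total loss is the divergence between the true distribution of $m$ observations and the learner's mixture distribution. For a realisable analytic regression model with Gaussian noise and a prior as above, this divergence is $\frac12\dim\cdot\log m+O(\log\log m)$ [18; 19, chapter 6]. Apply theorem 1 and divide by $n$. ∎

### 3.1 Example: an oversized representation

For $h\le h^*$ the loss per task is
$$\frac{\log m}{2}\left(H+\frac{Nr}{n}\right)+O(\log\log m).$$
This has the form predicted in [6], but the shared term counts only the hidden weights of the *true* representation. With $N=784$ inputs and $n=10$ tasks, $h^*$ exceeds $10^{80}$. If the tasks need $20$ features and the learner allows $1000$, the dimension is $25{,}680$, whereas the network has $794{,}000$ weights.

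For $h>h^*$ the spare units do better to cancel one another than to switch off. If $h$ is at distance at least $N-1$ from every $n\gamma_d$, then $\ell(h)=N\psi(h)$, which is the upper bound of [2, 16]. At the remaining widths $\ell(h)$ is strictly smaller, because the spare hidden weights gain by lying close to a subspace.

## 4 Clusters of Hidden Units

Let $\mathrm{lct}_{\mathcal D}(h)$ be the threshold at the origin of the ideal generated by the coordinates of the *moments*
$$\sum_{k=1}^h a_kb_k^\alpha,\qquad |\alpha|\in\mathcal D .$$
Two further sets of degrees are needed: $\mathcal O'=\{2\}\cup\{3,5,7,\dots\}$ and $\mathcal A=\{0,1,2,\dots\}$.

**Theorem 3.** *Let $N\ge50n$.*

1. *For $\mathcal D=\mathcal O$ and $\mathcal D=\mathcal O'$, and for all $h$, $\mathrm{lct}_{\mathcal D}(h)\ge\ell_{\mathcal D}(h)$.*
2. *$\mathrm{lct}_{\mathcal A}(h)\ge nh$ for all $h\le\lceil(1+\frac1{7n})h^*\rceil$.*

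**Proof.** See section 6. ∎

Passing from $\mathcal O$ to $\mathcal O'$ increases $B_d$ by $(d-2)K_2-(d-1)N\ge2Nd$. Therefore
$$P_{\mathcal O'}(h)\ge P(h)+n+N. \tag{4}$$

Fix $\theta^0$ with $f_{\theta^0}=f_*$. Write $f_\theta-f_*$ as a network with $H+r$ units, the last $r$ being fixed at $(-a_k^*,b_k^*)$. Group the units into *clusters* according to the value of $\pm b_k$ at $\theta^0$. After changing the signs of some pairs $(a_k,b_k)$, all units of a cluster have the same centre. The next lemma is the standard reduction [1], with a proof for completeness.

**Lemma 4.** *The exponent of $\|f_\theta-f_*\|$ at $\theta^0$ is a sum over the clusters. The cluster centred at $0$ contributes the exponent of its moments with degrees in $\mathcal O$. Every other cluster contributes the exponent of its moments about its centre, with degrees in $\mathcal A$.*

**Proof.** Let $\mathcal M$ be the norm of the odd moments of all $H+r$ units, of degree less than $2(H+r)$. Kergin interpolation [15] matches a smooth function at any $j$ points of a ball by a polynomial of degree less than $j$, with coefficients bounded in terms of the $C^j$ norm. Apply this at the points $\pm b_k$ and take the odd part. This gives $|\sum a_k\phi(b_k)|\le C_\phi\mathcal M$ for every smooth odd $\phi$.

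Taking $\phi(b)=\tanh(b\cdot x)$ shows that $\|f_\theta-f_*\|\le C\mathcal M$. Taking cut-off monomials shows that $\mathcal M$ bounds the moments of each cluster. These moments in turn bound $\mathcal M$.

It remains to show that $\mathcal M\le C\|f_\theta-f_*\|$. In the ring of analytic germs at $\theta^0$, with maximal ideal $\mathfrak m$, let $I$ be generated by the inner products of $f_\theta-f_*$ with $L^2$ functions. Every element of $I$ is $O(\|f_\theta-f_*\|)$. The class of $(f_\theta-f_*)(x)$ modulo $I+\mathfrak m^j$ is analytic in $x$ and vanishes for almost every input, so it vanishes identically. Its Taylor coefficients at $x=0$ are nonzero multiples of the odd moments. By Krull's intersection theorem these lie in $I$. ∎

**Lemma 5.** *At the origin, the odd moments of $h$ units have exponent $\ell(h)$.*

**Proof.** Theorem 3 gives the lower bound. Taking all $|a_k|\le\varepsilon$ gives the upper bound $nh$.

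Suppose $h>h^*$ and put $c_i=h+N+1-2i$. The corners of $\psi$ are more than $2N$ apart. So there are an odd $d$ and numbers $\omega_1\le\dots\le\omega_N$ in $\{\frac1{d+2},\frac1d\}$ with
$$P(h)=nk_d+\sum_i(c_i-n\gamma_d)\omega_i=\sum_ic_i\omega_i+n\sum_{|\alpha|\in\mathcal O}(1-\omega\cdot\alpha)_+ .$$

Under Lebesgue measure, the singular values of the matrix $(b_1,\dots,b_h)$ have density proportional to $\prod\sigma_i^{h-N}\prod_{i<j}|\sigma_i^2-\sigma_j^2|$. Hence the matrices with $\sigma_i\le\varepsilon^{\omega_i}$ for all $i$ have volume at least a constant times $\varepsilon^{\sum c_i\omega_i}$.

For such a matrix, rotate to its principal axes. The moment of index $\alpha$ is then a linear function of $a$ with norm $O(\varepsilon^{\omega\cdot\alpha})$. By the pigeonhole principle and linearity, the $a$ that make all moments $O(\varepsilon)$ have volume at least a constant times $\prod_\alpha\varepsilon^{n(1-\omega\cdot\alpha)_+}$. So the exponent is at most $P(h)$. ∎

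**Lemma 6.** *A cluster consisting of one fixed unit and $h+1$ variable units has exponent at least $n+N+\ell(h)$.*

**Proof.** Move the centre to $0$. The fixed unit has output weight $-a^*\ne0$, so at least one variable unit has nonzero output weight at $\theta^0$. Translations and $GL_n$ preserve the ideal of all moments, and act transitively on units with nonzero output weight. So the exponent is unchanged if the fixed unit is allowed to vary too.

*Case 1: $h\ge h^*+D(n+N)$.* The exponent is at least $\mathrm{lct}_{\mathcal O'}(h+2)\ge\ell_{\mathcal O'}(h)$. Also $nh-P(h)\ge(h-h^*)/D\ge n+N$. The claim follows from (4).

*Case 2: just one variable unit has nonzero output weight at $\theta^0$.* Write this unit as $(a^*+a_0,b_0)$, and number the others $1,\dots,h$. Multiply $a_0,b_0,a_1,\dots,a_h$ by $\zeta$, divide the moments by $\zeta$, and let $\zeta\to0$. The limits are
$$a_0+\sum_{k\ge1}a_k,\qquad a^*\otimes b_0+\sum_{k\ge1}a_k\otimes b_k,\qquad \sum_{k\ge1}a_kb_k^\alpha\quad(|\alpha|\ge2).$$
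Among the first two expressions are $n+N$ functions that can replace $a_0,b_0$ as coordinates. By semicontinuity the threshold is at least $n+N+\mathrm{lct}_{\mathcal O'}(h)$. Now use theorem 3 and (4).

*Case 3: neither of the above.* Let all $h+2$ units vary. Three of them have nonzero output weights at $\theta^0$. Draw these three uniformly from small neighbourhoods, and let $\phi_1,\phi_2,\phi_3$ be the characteristic functions of their vectors of moments, truncated at a large degree. Give the other $h-1$ units standard Gaussian output weights and uniform hidden weights. Their common characteristic function $\phi$ is nonnegative.

The volume on which the moments are at most $\varepsilon$ is bounded by a constant times
$$\mathbb E\,e^{-|\text{moments}|^2/2\varepsilon^2}=\mathbb E_g\big[(\phi_1\phi_2\phi_3\phi^{h-1})(g/\varepsilon)\big],$$
where $g$ is standard Gaussian. With $\kappa=26n$, Hölder's inequality bounds this by
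$$\big(\mathbb E_g\,\phi^{(h-1)\kappa/(\kappa-3)}\big)^{1-3/\kappa}\ \prod_{k=1}^3\big(\mathbb E_g|\phi_k|^\kappa\big)^{1/\kappa}.$$

Since $h^*\ge K_{D-2}\ge1000\,nD(n+N)$, we have $(h-1)\kappa/(\kappa-3)\le(1+\frac1{7n})h^*$. For integer $j$, $\mathbb E_g\phi^j$ is the corresponding Gaussian integral for $j$ units. By theorem 3(2) and Jensen's inequality, the first factor is therefore at most $\varepsilon^{n(h-1)-o(1)}$.

Likewise $\mathbb E_g|\phi_k|^\kappa$ is the integral for $\kappa$ units, half of them negated. In some task all their output weights are bounded away from zero. Put $N'=\lfloor N/2\rfloor$, and retain only that task and the monomials $x_ix_j$ with $i\le N'<j\le2N'$. Given the output weights, these moments are the entries of the product of an $N'\times\kappa$ matrix and a $\kappa\times N'$ matrix. For even $\kappa\le2N'$, such a product has exponent $\kappa N'-\kappa^2/4$ [5].

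The total exponent is therefore at least
$$n(h-1)+3(N'-\kappa/4)\ge n(h-1)+N+2n\ge n+N+\ell(h).\qquad∎$$

**Proof of theorem 1.** At any $\theta^0$ there are $r$ clusters containing a fixed unit, and lemma 6 applies to each. Any other cluster, with $h'$ units, has exponent at least $\mathrm{lct}_{\mathcal O}(h')\ge\ell(h')$. As $\ell$ is concave and $\ell(0)=0$, it is subadditive. Lemma 4 and compactness give $\dim\ge r(n+N)+\ell(h)$.

For the reverse inequality, take $\theta^0$ to consist of the true units and $h$ zero units, and apply lemma 5. ∎

## 5 Conclusion

For inputs of high dimension, the information needed to learn a set of tasks through a shared tanh layer has been determined to leading order at every width. Up to the critical width, a learner who overestimates the size of the representation pays for the extra output weights, but not for the far more numerous extra hidden weights.

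The range $N<50n$ is not settled here. The constant $50$ has not been optimised, but the formula as stated cannot hold for all $N$ and $n$: already for $N=1$, spare units may prefer to gather at a true unit [1, 16]. Hidden units with thresholds, and the coefficient of $\log\log m$, are also left open.

## 6 Proof of theorem 3

### 6.1 Conditional discrepancies

Let $v$ be a divisorial valuation on a function field over $\mathbb C$. Its restriction to a subfield is divisorial or trivial [9, lemma 4.1]. Consider subfields $F\subset F(z)$, where $z=(z_1,\dots,z_e)$ is algebraically independent over $F$.

An *adapted basis* $f_1,\dots,f_e$ consists of units whose residues form a transcendence basis of the residue field extension, together with one element of positive valuation if $v$ is trivial on $F$ but not on $F(z)$. Adapted bases concatenate in towers. Over $\mathbb C$, after taking a root $t$ of the element of positive valuation, an adapted basis gives local analytic coordinates in which $v$ is a multiple of $\mathrm{ord}_t$. Hence the $F$-derivations $\xi_i=f_i\,\partial/\partial f_i$ satisfy $v(\xi_if)\ge v(f)$ for all $f$.

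Define $A(z|F)=v(\det(\xi_iz_j))$. The chain rule gives
$$A(z|F)=\max_{g_1,\dots,g_e\in F(z)}\Big[\sum_iv(g_i)-v\big(\det(\partial g_i/\partial z_j)\big)\Big], \tag{5}$$
where the maximum is over tuples with nonzero Jacobian, and is attained by an adapted basis. The following properties are immediate.

* $A(z|F)\ge\sum v(z_i)$, and $A(z|F)$ increases with $F$.
* $A(z,z'|F)=A(z|F)+A(z'|F(z))$.
* A change of coordinates adds the valuation of its Jacobian.
* $A(z|\mathbb C)$ is the log discrepancy.

### 6.2 Reduction to an exchangeable sequence

An *exchangeable sequence* is a sequence of points
$$p_j=p(t,\vartheta,z_j),\qquad j=1,2,\dots,$$
with algebraically independent coordinates. Here $p$ is an algebraic holomorphic germ at a general point of $t=0$, the $z_j$ are disjoint sets of variables, and $v$ is a positive multiple of $\mathrm{ord}_t$. Such a sequence has two useful properties.

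* *Symmetry:* permuting the points preserves $v$.
* *Specialisation:* in a polynomial in $p_j$ whose coefficients depend on other points, substituting $p_i$ for $p_j$ cannot lower $v$.

Put $F_j=\mathbb C(p_1,\dots,p_j)$ and $s_j=A(p_j|F_{j-1})$. By symmetry, $s_j$ is nondecreasing. For a list $\Gamma$ of polynomials, let $S(\Gamma)$ be the valuation of the determinant of their values at $|\Gamma|$ of the points. Let $V_k$ be the least $S(\Gamma)$ over sets of $k$ monomials with degrees in $\mathcal D$.

Degrees are truncated at a level that is high enough to generate the moment ideal, and to include the monomials used below at the two corners adjacent to $h$.

**Lemma 7.** *Given $\mathcal D$ and $h\ge1$, there are an exchangeable sequence in $\mathbb C^N$ and an affine function $\Phi$ such that $\Phi(h)\le\mathrm{lct}_{\mathcal D}(h)$ and*
$$\Phi(M)\ge\sum_{j\le M}s_j+n(k-V_k)\qquad\text{for all integers }0\le k\le M. \tag{6}$$

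**Proof.** Let $g$ range over $n$-tuples of polynomials with degrees in $\mathcal D$. For fixed $b$, the linear map $g\mapsto(g(b_k))_{k\le h}$ is the transpose of the map taking $a$ to the moments. The two maps have the same singular values $\sigma_i$, so both sublevel volumes are comparable to $\prod\min(1,\varepsilon/\sigma_i)^2$. Thus the ideal $(g(b_1),\dots,g(b_h))$ also has threshold $\mathrm{lct}_{\mathcal D}(h)$.

Adjoin a new variable $g_0$ to this ideal, which adds one to the threshold. Let $v$ compute the result, so that $v(g_0)\ge1$ and $v(g(b_k))\ge1$. Put $F=\mathbb C(g_0,g)$, and choose $k$ to minimise $s=A(b_k|F)$. Define
$$\Phi(M)=A(g_0,g|\mathbb C)-1+Ms .$$
Additivity and monotonicity give $\Phi(h)\le\mathrm{lct}_{\mathcal D}(h)$.

Take adapted bases $(g_0,\vartheta)$ for $F$, and $z$ for $F(b_k)$ over $F$. Let $t$ be the appropriate root of $g_0$. Locally $g=g(t,\vartheta)$ and $b_k=p(t,\vartheta,z)$. Set $p_j=p(t,\vartheta,z_j)$. Then $(g_0,\vartheta,z_1,\dots,z_M)$ is an adapted basis, so
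$$\Phi(M)+1=A(g_0,g,p_1,\dots,p_M|\mathbb C)=\sum_{j\le M}s_j+A(g_0,g|F_M).$$

Choose $k$ monomials attaining $V_k$. Apply (5) to $g_0$, the $nk$ coordinates of $g(p_1),\dots,g(p_k)$, and the coefficients in $g$ of the other monomials. This gives $A(g_0,g|F_M)\ge1+nk-nV_k$. ∎

In particular $\Phi(0)\ge0$. As $\Phi$ is affine, part 1 of the theorem will follow once $\Phi\ge\ell$ is known at the corners of $\ell$. For part 2 it suffices to show that $\Phi(M)\ge nM$ for one integer $M\ge(1+\frac1{7n})h^*$.

### 6.3 Trading points for derivatives

In this subsection and the next, the dimension $N$ is arbitrary. Fix a base field $F_\beta$. Consider a determinant $\Delta$ whose columns are rational functions over $F_\beta$, and whose rows are values or derivatives at points after $p_\beta$. Its *time* is the number $\tau$ of such points that occur. A point is *free* if it occurs in only one row, and that row consists of values.

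**Lemma 8.** *Suppose the columns are functions of coordinates $(y,z)$, with $z\in\mathbb C^e$. Let $A=A(z|F_{\beta+\tau-1}(y))$, the coordinates being those of $p_{\beta+\tau}$. Form $\Delta'\neq0$ by replacing the rows of some free points with equally many rows at one of these points.*

1. *If the new rows are the first derivatives in $z$, with or without the value, then $v(\Delta)\le v(\Delta')+A$.*
2. *If they are all the derivatives in $z$ of order at most $c$, then $v(\Delta)\le v(\Delta')+K(e+2,c-1)A$.*

**Proof.** Let the points be $q_1,\dots,q_l$, with the new rows at $q=q_l$. The untouched rows have an $l$-dimensional kernel. Up to a common factor, $\Delta$ and $\Delta'$ are the determinants of the old and new rows on this kernel.

Choose a basis of the kernel in which $f_a$ vanishes at $q_1,\dots,q_{a-1}$ and does not depend on $q_a,\dots,q_l$. By symmetry, the old determinant has valuation $\sum v(f_a(q_a))=\sum v(f_a(q))$.

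Let $\xi_i$ be the derivations of section 6.1 for $z(q)$, over the field generated by $y(q)$ and all the other points. They fix the coefficients of the $f_a$, and do not lower valuations. So any determinant whose rows are monomials in the $\xi_i$, applied to the $f_a(q)$, has valuation at least $\sum v(f_a(q))$.

The change from these monomials to ordinary derivatives is block triangular. Its diagonal blocks are the symmetric powers of $(\xi_iz_j)$. Its determinant therefore has valuation $A$ in the first case, and $K(e+2,c-1)A$ in the second. ∎

**Lemma 9.** *Let $R$ be a set of monomials in coordinates $y$ of nonnegative valuation, and let $\gamma_R=\max_i\sum_{\alpha\in R}\alpha_i$. Their determinant of values has valuation at most $\gamma_R\,A(y|F_{\beta+|R|-1})$, the coordinates being those of $p_{\beta+|R|}$.*

**Proof.** Order $R$ lexicographically, with $y_N$ most significant. Factor the determinant as in lemma 8, each $f_a$ being a monomial $y^\alpha$ plus earlier ones. Differentiate $f_a$ first $\alpha_N$ times in $y_N$, then $\alpha_{N-1}$ times in $y_{N-1}$, and so on. The result is a nonzero integer.

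When $y_i$ is reached, the later variables have disappeared. So by (5), each differentiation in $y_i$ lowers the valuation by at most $A(y_i|F_{\beta+|R|-1}(y_1,\dots,y_{i-1}))$. These numbers are nonnegative and sum to $A(y|F_{\beta+|R|-1})$. Now sum over $R$. ∎

Lemma 8(1) will be applied in *batches*. Given linear coordinates $x$, use the chart $(u_2,\dots,u_N,x_1)$ with $u_i=x_i/x_1$. At the point $p_{\beta+j}$, define
$$w_i(j)=A(u_i|F_{\beta+j-1}(u_2,\dots,u_{i-1})),\qquad w_0(j)=A(x_1|F_{\beta+j-1}(u))-v(x_1).$$
These are nondecreasing in $j$. They are nonnegative if $x_1$ has least valuation among the coordinates, and their sum is $A(x|F_{\beta+j-1})-Nv(x_1)$.

Let $\partial_0=x_1\partial/\partial x_1$ in this chart, let $\partial_1$ be the identity, and let $\partial_i=\partial/\partial u_i$ for $i\ge2$. Suppose the columns are homogeneous polynomials divided by $x_1^d$, and exactly $\nu_0$ of them have degree different from $d$. Choose integers $1=\nu_1\le\dots\le\nu_N$. The $l$th batch replaces free rows by the rows $\partial_i$ with $\nu_i\ge l$, all at one point.

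The operator $\partial_0$ kills the columns of degree $d$, and multiplies the others by nonzero integers. So after batch $\nu_0$, the determinant of values of those other columns splits off as a factor, and the remaining columns depend only on $u$. Lemma 8(1) therefore applies to every batch. The *cost* of batch $l$ at time $\tau$ is
$$C_l(\tau)=\sum_{i\ne1,\ \nu_i\ge l}w_i(\tau).$$
A batch of $e$ rows lowers the time by $e-1$. The batch sizes decrease, so the times $\tau_1,\tau_2,\dots$ at which the batches are made form a convex sequence.

### 6.4 Complete degrees

Take $\beta=N$, $\Pi=(p_1,\dots,p_N)$ and $y=\Pi^{-1}x$. By symmetry, all determinants of $N$ points have the same valuation. So every coordinate $y_i$ is a unit at every later point. Put
$$\tilde s_j=s_{N+j}-v(\det\Pi)=A(y|F_{N+j-1})\ge0,$$
and write $\tilde S$ for the valuation of a determinant of values of polynomials in $y$.

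**Lemma 10.** *Let $N,d\ge3$, and let $U$ be an invertible matrix over the valuation ring of $F_N$. Let $\Gamma$ consist of all monomials of degree $d$ in $Uy$, together with a set $R$ of monomials of other degrees. Put $e_i=\max(2,N-i+1)$. Suppose that $\mu\ge1$ and the integer $T$ satisfy*

* (a) $T\ge|\Gamma|+\mu$;
* (b) $T\ge\mu\big(2|R|+\max(\gamma_R,K_{d-2}+1)\big)$, *if $R$ is nonempty;*
* (c) $T\ge\mu\big(\delta_d+\gamma_R-e_iK(i,d-2)\big)+K(i,d-1)$ *for $3\le i\le N$.*

*Then $\mu\tilde S(\Gamma)\le\sum_{j\le T}\tilde s_j$.*

**Proof.** The monomials of degree $d$ may be taken in $y$, since the change of basis is unimodular. Use the chart of the coordinates $y$.

The difference between the values of $u_2$ at two points is a unit, because it is a product of ratios of determinants. So the residue of $u_2(p_j)$ depends on $z_j$, and $w_2\equiv0$.

Make batches with
$$\nu_0=|R|,\qquad \nu_i=K(i,d-1)\ \ (1\le i<N),\qquad \nu_N=\nu_{N-1}.$$
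There are $G=\max(\nu_0,\nu_N)$ batches. They leave $K_{d-2}$ free points, so $\tau_1=|\Gamma|$ and $\tau_{G+1}=G+K_{d-2}$. By lemma 9, the factor belonging to $R$ has valuation at most $\gamma_R\tilde s_{|R|}$. The other factor has time $\nu_N+K_{d-2}=K_{d-1}$.

In that factor, use lemma 8(2) to replace the free rows by all derivatives in $u$ of order at most $d-2$, at one point. The homogeneous derivatives in $y$ of order exactly $d-2$ are integral combinations of these, so may be used instead. Specialise the point to $p_N$. The new rows then read off the coefficients of the monomials divisible by $y_N^2$.

What remains is block triangular. Let $X_i$ denote $\tilde S$ for the monomials of degree $d-1$ in $y_1,\dots,y_i$. The diagonal blocks have valuations $X_1,\dots,X_{N-1}$, with $X_{N-1}$ occurring twice.

The same step, applied to $X_i$ with specialisation to $p_i$, reads off the monomials divisible by $y_i$. Hence
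$$X_i\le X_{i-1}+K(i+1,d-3)\sum_{a=2}^i w_a\big(K(i,d-1)\big),\qquad X_1=0 .$$
Altogether,
$$\tilde S(\Gamma)\le\sum_{l\le G}C_l(\tau_l)+\gamma_R\tilde s_{|R|}+\sum_{i=3}^N(N-i+1)K(i+1,d-3)\sum_{a=3}^iw_a\big(K(i,d-1)\big).$$

Let $\Omega_a(x)$ be the total coefficient on the right of the terms $w_a(j)$ with $j\ge x$. By summation by parts, it suffices to prove that $\mu\Omega_a(x)+x\le T$ whenever $a\ne2$ and $\Omega_a(x)>0$. There are three cases.

*Suppose $a\ge3$ and $x\le K_{d-1}$.* Let $i\ge a$ be least with $K(i,d-1)\ge x$. Then
$$\Omega_a(x)-\gamma_R\le\nu_i+\sum_{l\ge i}(N-l+1)K(l+1,d-3)=\delta_d-e_iK(i,d-2).$$
The identity follows by downward induction on $i$, using Pascal's rule. Now apply (c).

*Otherwise, suppose $x\le|R|$.* Then $\Omega_a(x)\le|R|+\gamma_R$, and (b) applies.

*In the remaining case only batches contribute.* It is enough that $\mu l+\tau_l\le T$ for all $l$. By convexity, only $l=1$ and $l=G+1$ need checking. The first is (a). The second follows from (b) if $G=|R|$, and from (c) with $i=N$ if $G=\nu_N$. ∎

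A simple sufficient condition for (c) will be useful. If $\mu\ge\max(1,N/d)$, then
$$\frac{K(i,d-1)}{K(i,d-2)}=\frac{i+d-2}{d-1}\le2\mu . \tag{7}$$
In that case (c) holds as soon as $T\ge\mu(\delta_d+\gamma_R)$.

### 6.5 Counting monomials

Return to $N\ge50n$, so that $n(D-2)\le N<nD$. For $d\ge D$,
$$K(N-2,d-4)\ge\binom{N+d-7}{20}\ge(N+d)^8. \tag{8}$$
This will absorb all polynomial error terms.

Two situations will be treated together.

* (I) $\mathcal D$ is $\mathcal O$ or $\mathcal O'$, and $M$ is $\lfloor h_{\mathcal D}^*\rfloor$ or $\lceil h_{\mathcal D}^*\rceil$.
* (II) $\mathcal D=\mathcal A$ and $M=\lceil\max\{h^*+k^{\rm ev},(1+\frac1{7n})h^*\}\rceil$. Here $h^*$ refers to $\mathcal O$, and $k^{\rm ev}=K_{D-3}+K_{D-5}+\dots+K_0$.

Let $\Gamma_-$ be the monomials with degrees in $\mathcal D$ not exceeding $D-2$. Put
$$k_-=k_{D-2},\quad \gamma_-=\gamma_{D-2},\quad B=Dk_--N\gamma_-,\quad E=M-k_-,\quad Q=K_{D-2}.$$

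**Lemma 11.** *In both situations, $N^7\le E\le(2n+\frac13)Q$. There is $N_0<N$ such that $\nu:=K(N_0,D-1)\le Q$ and*
$$E^*:=K(N_0,D)+(N-N_0)\nu\ \ge\ (2n+\tfrac25)Q\ \ge\ \tfrac{10}9nk_- .$$
*In (I), $h^*<k_D$, and $n\gamma_d\ge k_d+4N$ for all odd $d\ge D$. In (II), $(nD-N)M\le nB$.*

**Proof.** For $c\le D-2$ we have $K_{c-1}/K_c\le\rho:=1/(n+0.97)$. Also $K_{D-3}\ge0.96\,Q/(n+1)$. It follows that $nk_-\le nQ/(1-\rho)\le(n+1.04)Q$, which gives the last inequality in the display.

*Bounds on $E$.* For $\mathcal O$, geometric series give
$$B_D\le\frac{2Q}{(1-\rho^2)^2},\qquad h^*-k_{D-2}\le\Big(\frac{2n}{(1-\rho^2)^2}-\frac1{1-\rho^2}\Big)Q .$$
These bounds are at most the following.

| | $n=1$ | $n=2$ | $n\ge3$ |
|---|---|---|---|
| $B_D/Q$ | $3.63$ | $2.55$ | $2.29$ |
| $(h^*-k_{D-2})/Q$ | $2.29$ | $3.97$ | $2n-0.15$ |

By (8), rounding and passing to $\mathcal O'$ add less than $Q/1000$. Passing to (II) adds at most $(B_D/7-K_{D-3})_+$. This proves the upper bound on $E$.

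In (I), $nD-N\le2n$ gives $h^*\ge B_D/2\ge k_{D-2}+K_{D-4}$. The lower bound on $E$ follows in both situations.

In (II), $B$ exceeds its value for $\mathcal O$ by at least $3k^{\rm ev}$. So $nB/(nD-N)$ is at least $h^*+\frac32k^{\rm ev}$, and also at least $(1+0.39/n)h^*$. Hence it is at least $M$.

*Choice of $N_0$.* We use the identities
$$\frac{K(N-1,D-1)}Q=\frac{N-1}{D-1},\qquad \frac{K(i,D-1)}{K(i+1,D-1)}=\frac i{i+D-1},\qquad \frac{E^*}\nu=\frac{N_0+D-1}D+N-N_0 .$$

For $n=1$, take $N_0=N-1$. Then $0.96\,Q\le\nu\le Q$ and $E^*\ge2.9\,\nu$.

For $n=2$, take $N_0=N-3$. Then $0.81\,Q\le\nu\le Q$ and $E^*\ge5.8\,\nu$.

For $n\ge3$, take the largest $N_0$ with $\nu\le Q$. Then $N_0\ge D-1$, because $K(D-1,D-1)=K(D,D-2)\le Q$. Also $N_0\le N-2n+1$, because
$$\frac{K(N-2n+2,D-1)}Q\ge0.97\,n\Big(1+\frac1{0.94\,n}\Big)^{-(2n-3)}>1 .$$
The last inequality is checked directly for $3\le n\le8$, and follows from $e^{2/0.94}<8.5$ for larger $n$. By the maximality of $N_0$,
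$$\frac{E^*}Q>\frac{N_0}D+\frac{(N-N_0)N_0}{N_0+D-1}.$$
The right side is concave in $N_0$. At $N_0=D-1$ it is at least $16n$. At $N_0=N-2n+1$ it is at least $0.92\,n+0.738(2n-1)\ge2n+\frac25$.

*The claims about (I).* Taking $M=\lceil h^*\rceil$, we have $k_D-h^*\ge E^*-E\ge Q/15$. Therefore
$$n\gamma_d-k_d\ge n\gamma_D-k_D=\frac{nD-N}N(k_D-h^*)\ge4N.\qquad∎$$

Condition (b) of lemma 10 can now be checked once and for all. Let $\mathcal D$ be $\mathcal O$ or $\mathcal O'$, and let $d\ge D-2$ be odd. Let $R$ consist of the monomials with degrees in $\mathcal D$ below $d$, and at most $N$ monomials of degree $d+2$. Pairing consecutive terms in $\delta_d=\sum_{c<d}K_c$ gives
$$\delta_d\ge2|R|-2N^2+K_{d-1}-K_{d-2}.$$
Moreover $K_{d-3}\le\gamma_{d-2}$, $\gamma_R\le\gamma_{d-2}+N(d+2)$, and $K_{d-1}-2K_{d-2}+K_{d-3}=K(N-2,d-1)$. By (8),
$$\text{(b) holds whenever }T\ge\mu(\gamma_d-2N). \tag{9}$$

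### 6.6 The critical width

Work in situation (I) or (II), with $\beta=0$. Number the coordinates so that $x_1$ has the least valuation, $\omega\ge0$. Then $s_j':=s_j-N\omega$ is the sum of the $w_i(j)$. Put $T=k_-+N$ and $T'=T+N+1$. A bar denotes the average over $N+1<j\le T'$.

Let $S_i$ be $S$ for the monomials of degree at most $D-1$ in $u_2,\dots,u_i$.

**Lemma 12.** *$S(\Gamma_-)\le\gamma_-\bar s$, and $S_i\le K(i+1,D-2)(\bar w_2+\dots+\bar w_i)$ for $i\le N_0$.*

**Proof.** Suppose $\Gamma$ is a union of complete degrees, in which each variable has total exponent $\gamma$. Then $S(\Gamma)=\gamma\,v(\det\Pi)+\tilde S(\Gamma)$. If lemma 10 applies with $\mu=T/\gamma$, it follows that $S(\Gamma)$ is at most $\gamma$ times the average of the first $T$ terms $s_j$ after the base points. Moving this range of $j$ upward only increases the average.

In (I), take $\Gamma=\Gamma_-$ and $d=D-2$. Here $N/d\le\mu\le N$ and $\mu\ge1$. So (a) holds, (b) follows from (9), and (c) follows from (7).

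The other claims concern all monomials of degree at most $d$ in some $e\le N$ coordinates $z$. Homogenise, by applying lemma 10 with $R=\emptyset$ to the sequence $\zeta_j(1,z(p_j))$ in $\mathbb C^{e+1}$, where the $\zeta_j$ are new variables. This changes neither the valuation of the determinant nor the conditional discrepancies.

In each case $T\ge\gamma$ and $T\ge|\Gamma|+N$, while $\gamma=|\Gamma|d/(e+1)$. These facts give (a) and the hypothesis of (7). When $e=1$ the lemma is not needed, since the determinant is a product of $2\times2$ determinants and $\tilde S=0$. ∎

Let $\Gamma_+$ be the $E^*$ monomials of degree $D$ whose total degree in $x_{N_0+1},\dots,x_N$ is at most one. Put $\Gamma^*=\Gamma_-\cup\Gamma_+$ and $k^*=k_-+E^*$. Divide the columns by $x_1^D$, and make batches with
$$\nu_0=k_-,\qquad \nu_i=K(\min(i,N_0),D-1)\quad(i\ge1).$$
There are $k_-$ batches, and they use all the rows. By convexity,
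$$\tau_l\le k^*-(l-1)E^*/k_- . \tag{10}$$
The final determinant is block triangular. After restoring the powers of $x_1$, its valuation is
$$Z=S(\Gamma_-)+E^*D\omega+\sum_{i=2}^NS_{\min(i,N_0)} .$$

This is not yet of use, since $k^*>M$ and the first batches are made too late. The next lemma brings their times forward. Let $W_j\ge V_j$ be the least value of $S$ on $j$ members of $\Gamma^*$.

**Lemma 13.** *For $k_-<j\le M$,*
$$W_{j-1}+(k^*-j+1)(W_j-W_{j-1})\le R_j:=Z+\sum_lC_l(\min(\tau_l,j)).$$

**Proof.** List first $j-1$ monomials attaining $W_{j-1}$. By a unipotent change of basis over $F_{j-1}$, make the $a$th column $f_a$ vanish at the first $\min(a,j)-1$ points, with coefficients depending only on those points.

At any later point $q$, the first $j-1$ valuations $v(f_a(q))$ sum to $W_{j-1}$. Each of the others is the valuation of a $j\times j$ minor less $W_{j-1}$, so is at least $W_j-W_{j-1}$. Hence the left side is at most $\sum_av(f_a(q))$.

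Now form, at points after $p_{j-1}$, the determinant reached once all batches with $\tau_l>j$ have been made. At each point $q$ carrying a batch, use the derivations $\xi_i$ that fix $F_{j-1}$ and the undifferentiated coordinates of $q$. They fix the coefficients of every $f_a$. As in lemma 8, $\sum_av(f_a(q))$ is at most the valuation of this determinant plus the costs $C_l(j)$ of these batches. Make the remaining batches by lemma 8. ∎

Divide the inequality of lemma 13 by $(k^*-j)(k^*-j+1)$ and sum over $j$. The sum telescopes to
$$V_M\le\Big(1-\frac E{E^*}\Big)S(\Gamma_-)+\sum_{j=k_-+1}^M\eta_jR_j,\qquad\text{where}\quad \sum_{j=x}^M\eta_j=\frac{M-x+1}{k^*-x+1}. \tag{11}$$
The weights $\eta_j$ are positive, with total $E/E^*$.

Each $w_i$ is nondecreasing, so
$$C_l(\tau)\le\bar C_l+s_{\max(\tau,T'+1)}-\bar s .$$
We treat separately the averaged terms $\bar C_l$ and the excesses $s_x-\bar s$.

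*The excesses.* By (10) and lemma 11, at most $1+0.9(k^*-x)/n$ batches have time at least $x$. For $x\le M$ this is at most $(k^*-x+1)/n$, since $k^*-M\ge Q/15\ge10n$. Thus for $T'+1<x\le M$, the total coefficient in (11) of the excesses with index at least $x$ is at most $(M-x+1)/n$.

The same holds for $x=T'+1$, because the whole coefficient is $k_-E/E^*\le0.9E/n\le(M-T')/n$. So the excesses contribute at most
$$\frac1n\sum_{T'<j\le M}(s_j'-\bar s').$$

*The averaged terms.* Put $\chi_i=\sum_{\alpha\in\Gamma_+}\alpha_i$. Each factor $x_i$ of a monomial in $\Gamma_+$, for $i\ge2$, is accounted for once, either by a row $\partial_i$ or within a diagonal block. Lemma 12 therefore gives
$$Z+\sum_l\bar C_l\le\gamma_-\bar s+E^*D\omega+k_-\bar w_0+\sum_{i\ge2}\chi_i\bar w_i .$$

We have $\chi_1=\dots=\chi_{N_0}\ge(1+1/N)\nu$, and $\chi_i=\nu$ for $i>N_0$. Also $\sum\chi_i=DE^*$ and $E^*\le N\nu$. Hence the mean of $\chi_2,\dots,\chi_N$ is at most
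$$\chi:=E^*(D/N-N^{-4}).$$
Lemma 11 shows that $k_-\le\chi$ as well.

The argument so far holds for every ordering of $x_2,\dots,x_N$, so the resulting bounds on $V_M$ may be averaged over the orderings. After this averaging, $\bar w_2\le\dots\le\bar w_N$, because $A$ increases with conditioning. The $\chi_i$ decrease, so Chebyshev's sum inequality gives $k_-\bar w_0+\sum_{i\ge2}\chi_i\bar w_i\le\chi\bar s'$.

Substituting in (11), and using $N\gamma_-+ED=DM-B$, we obtain
$$V_M\le(DM-B)\omega+\Big(\frac{DM-B}N-\frac E{N^4}\Big)\bar s'+\frac1n\sum_{T'<j\le M}(s'_j-\bar s').$$
In both situations $n(DM-B)/N\le M+1$. As $E\ge N^7$, the coefficient in parentheses is at most $(M-N-1)/n$. Therefore
$$nV_M\le n(DM-B)\omega+\sum_{j\le M}s_j',$$
and (6), with $k=M$, gives
$$\Phi(M)\ge nM+\omega\big(nB-(nD-N)M\big).$$

In (II) the last term is nonnegative by lemma 11, which proves part 2 of the theorem. In (I) it is affine in $M$ and vanishes at $h^*$. Interpolating between $\lfloor h^*\rfloor$ and $\lceil h^*\rceil$ gives $\Phi(h^*)\ge nh^*=\ell(h^*)$.

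### 6.7 The remaining corners

Let $\mathcal D$ be $\mathcal O$ or $\mathcal O'$, and let $M=n\gamma_d+2u-N-1$ be one of the corners (3). With $u'=N+1-u$,
$$\ell(M)=nk_d+\frac{u(u-1)}{d+2}-\frac{u'(u'-1)}d .$$

Let $\omega_1\le\dots\le\omega_N$ be the valuations of the elementary divisors of $\Pi$. Perform Gaussian elimination on $\Pi$ with complete pivoting. At step $i$, the $2(N-i)+1$ entries of the pivot row and column have valuation at least $\omega_i$. These entries, taken over all steps, form coordinates with Jacobian $\pm1$. So (5) gives $\sum_{j\le N}s_j\ge\sum_i(2N+1-2i)\omega_i$ (compare [11]), and hence
$$\sum_{j\le M}s_j\ge\sum_i\big(n\gamma_d+2(u-i)\big)\omega_i+\sum_{j\le M-N}\tilde s_j. \tag{12}$$

By the Smith normal form, there is a unimodular change of the coordinates $x$ after which $x_i$ equals $(Uy)_i$ times a scalar of valuation $\omega_i$, with $U$ unimodular. For any set $\Gamma$ of exponents with degrees in $\mathcal D$, the Cauchy–Binet formula then gives
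$$V_{|\Gamma|}\le\sum_{\alpha\in\Gamma}\omega\cdot\alpha+\tilde S(\Gamma), \tag{13}$$
where the monomials in the last term are taken in $Uy$.

Let $\Gamma$ consist of all monomials with degrees in $\mathcal D$ up to $d$, and at most $N$ of degree $d+2$. Apply lemma 10 with $\mu=n$ and $T=n\gamma_d-2N\le M-N$. Condition (a) follows from lemma 11, and (b) from (9). For (c) it suffices that
$$ne_iK(i,d-2)-K(i,d-1)\ge nN(d+4).$$

Since $nd\ge N+1$, the ratio in (7) is at most $2n-\frac1{d-1}$. For $i\ge N-1$, the left side is therefore at least $K(i,d-2)/(d-1)$, which is enough by (8). For $3\le i\le N-2$, it is at least
$$n(N-i-1)K(i,d-2)\ge n(N-i-1)(i-2)\binom d2\ge n(N-4)\binom d2,$$
which is also enough. Thus $n\tilde S(\Gamma)\le\sum_{j\le M-N}\tilde s_j$.

The same bound holds for every subset of $\Gamma$, by Laplace expansion and symmetry, since all entries have nonnegative valuation. Combining (6), (12) and (13), every such subset $\Gamma'$ satisfies
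$$\Phi(M)\ge\sum_i\big(n\gamma_d+2(u-i)\big)\omega_i+n\sum_{\alpha\in\Gamma'}(1-\omega\cdot\alpha). \tag{14}$$

It remains to choose $\Gamma'$. Put $\bar u=\lceil u/2\rceil$. Let $\Gamma^{\rm in}$ consist of $u-1$ of the monomials
$$x_1^{d+2},\qquad x_1^{d+1}x_i,\qquad x_1^dx_i^2\qquad(2\le i\le\bar u).$$
Each has $\omega\cdot\alpha\le d\omega_1+2\omega_{\bar u}$. The weights $2(u-i)$, for $i\le u$, sum to $u(u-1)$, and at least a quarter of this sum lies on $i\ge\bar u$. Since $2/(d+2)\le\frac14$,
$$\frac u{d+2}\sum_{\Gamma^{\rm in}}\omega\cdot\alpha\le\sum_{i\le u}2(u-i)\omega_i .$$
Reversing the order of the variables gives, in the same way, a set $\Gamma^{\rm out}$ of $u'-1$ monomials of degree $d$ with
$$\frac{u'}d\sum_{\Gamma^{\rm out}}\omega\cdot\alpha\ge\sum_{i\ge u}2(i-u)\omega_i .$$

Start from all monomials with degrees in $\mathcal D$ up to $d$. Add $\Gamma^{\rm in}$ with probability $u/(n(d+2))$, and remove $\Gamma^{\rm out}$ with probability $u'/(nd)$. Both numbers are less than one. Taking expectations in (14), the terms involving $\omega$ have a nonnegative sum, and so
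$$\Phi(M)\ge nk_d+\frac{u(u-1)}{d+2}-\frac{u'(u'-1)}d=\ell(M).$$

Thus $\Phi\ge\ell$ at the corners on either side of $h$, counting $0$ as a corner. Hence $\mathrm{lct}_{\mathcal D}(h)\ge\Phi(h)\ge\ell_{\mathcal D}(h)$. ∎
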